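# Cellular binary trees for arbitrary densities, and the price of $k$ counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular density estimate grows a dyadic tree from the root. Each cell decides once whether to split, using $k$ counts and knowing neither the sample size nor its own position. Devroye and Hamdan showed that $k=2$ suffices for monotone densities. We show that counts of equal-length sub-intervals give no polynomial rate for unimodal or smooth densities, whatever the value of $k$. If a cell counts the classes of a random colouring instead, then two counters yield an oracle inequality for every density. The resulting estimate is universally consistent, and minimax up to logarithms for Hölder, unimodal, convex, concave and log-concave densities. We then determine what each further counter is worth. Up to a power of $\log\log n$, the best $L_1$ rate over $\alpha$-Hölder densities is
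$$\left(\frac{(\log n)^{(k+1)/(k-1)}}{n}\right)^{\alpha/(2\alpha+1)}.$$
When $\alpha$ is unknown, the lower bound holds even for cells that know $n$ and their position.

**MSC2020 subject classification.** Primary 62G07, 62C20; secondary 68W20, 60C05.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with unknown density $f$ on $[0,1)$. A *cell* is a half-open dyadic interval $C$. We write $\lambda(C)$ for its length and $N(C)$ for the number of data points in it. Starting from $[0,1)$, each cell either splits into its two halves or stops and becomes a leaf. There is no pruning, and the tree must be almost surely finite.

Fix a degree $r\ge0$. Throughout, "polynomial" means polynomial of degree at most $r$. For a function $u$ on $[0,1)$, let $u_C$ be its affine copy on $C$, extended by zero. If $Q_0,\dots,Q_r$ are the orthonormal Legendre polynomials on $[0,1)$, the estimate on a leaf $C$ is
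$$f_n(x)=\frac1{n\lambda(C)}\sum_{i=1}^n\sum_{s=0}^rQ_{s,C}(X_i)\,Q_{s,C}(x),\qquad x\in C.\tag{1}$$
For $r=0$ this is the histogram. The risk is $R_n(f)=\mathbf E\int|f_n-f|$.

Devroye and Hamdan (2022 [12]) asked what can be achieved when a cell sees only the cardinalities of its $k$ equal-length sub-intervals. They called $k$ the complexity of the estimate. They obtained universal consistency with $k=1$. With $k=2$ and the rule $N_1-N_2>\gamma\sqrt{N_1+N_2}$, they obtained the rate $n^{-1/3}$ for bounded monotone densities. They named convex, concave, log-convex, log-concave and unimodal densities as the next targets.

We first show that the last target is out of reach for every $k$ (Theorem 1). The obstacle lies in the choice of the sets that are counted, so we leave that choice to the cell.

**Definition.** A *colouring* is a list of measurable functions $K_1,\dots,K_k\ge0$ on $[0,1)$ with sum one. In a rule of *complexity $k$*, a cell $C$ holding $N$ points draws a random colouring whose law depends only on $N$. Each point $X_i\in C$ independently receives colour $s$ with probability $K_{s,C}(X_i)$. The decision to split is a possibly randomized function of the colouring and of the colour counts $N_1,\dots,N_k$. Different cells randomize independently. The estimate is *cellular* if one rule serves for all cells and all $n$. It is *local* if the rule may also depend on $C$ and $n$.

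The model of [12] is the cellular case with $K_s=\mathbf 1_{[(s-1)/k,\,s/k)}$.

For every $k\ge2$ we construct a cellular estimate that competes, for every $f$, with the best piecewise polynomial on any partition into intervals (Theorem 2). For $k=2$, it is a two-sided version of the rule of [12], with the two halves replaced by two random colours. Its cost is a factor $(\log n)^{(k+1)/(k-1)}\log\log n$ in the sample size. We then prove that no rule of complexity $k$ has a smaller exponent of $\log n$ (Theorem 4). The complexities thus form a strict hierarchy. One counter gives no polynomial rate, two cost $\log^3n$, three cost $\log^2n$, and no fixed number reaches $\log n$.

Cellular trees were introduced for classification by Biau and Devroye (2013 [7]). Devroye and Reddad (2019 [13]) used count-based splitting for discrete shape-constrained distributions. More generally, a tree that stops early can miss structure further down, which is why Breiman, Friedman, Olshen and Stone (1984 [9]) advised growing a large tree and pruning it. Global optimization gives oracle inequalities (Donoho, 1997 [15]). For densities, unrestricted algorithms compete with $m$-piece polynomials at an additive cost $O(\sqrt{m/n})$ (Acharya, Diakonikolas, Li and Schmidt, 2017 [2]; see also Chan, Diakonikolas, Servedio and Sun, 2014 [10]).

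For regression trees that stop early, Miftachov and Reiß (2025 [16]) monitor a global residual. Xu, Cai and Tan (2026 [18]) obtain adaptive rates with a cell-by-cell rule under the sufficient impurity decrease condition (Chi, Vossler, Fan and Lv, 2022 [11]), which excludes hidden structure. Theorem 2 needs neither a global statistic nor such a condition.

Some of our tools are borrowed. Measuring a Euclidean norm by one randomly signed count is due to Alon, Matias and Szegedy (1999 [3]). Acharya, Canonne and Tyagi (2020 [1]) use random partitions, and chi-square bounds for their outputs, in testing under communication constraints. In that setting, adaptation over scales is known to cost a logarithm (Szabó, Vuursteen and van Zanten, 2022 [17]). A tree has to pass a long sequence of irrevocable tests, and this is where the dependence on $k$ arises.

## 2. The limits of equal-length sub-intervals

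**Theorem 1.** *For every $k\ge1$ there is an infinitely differentiable unimodal density $f^*$ with the following property. If a cellular estimate uses only the cardinalities of $k$ equal-length sub-intervals, and its risk tends to zero for the uniform density, then*
$$\sum_{n=1}^\infty\frac{R_n(f^*)}n=\infty.$$

In particular, $R_n(f^*)$ is not $O((\log n)^{-1-\epsilon})$ for any $\epsilon>0$. Since there is only one colouring with one colour, the theorem covers all cellular estimates of complexity one. It is proved in Appendix A1.

## 3. An estimate of complexity two or more for all densities

Let $k\ge2$ and $d=k-1$. An empty cell stops. A cell with $N\ge1$ points draws independent copies $G_1,\dots,G_d$ of a random function $G:[0,1)\to[-1,1]$, constructed in Section 4. It uses the colouring
$$K_s=\frac{1+G_s}{2d}\quad(1\le s\le d),\qquad K_k=1-\sum_{s\le d}K_s,$$
and the rule
$$\text{split when}\quad\max_{s\le d}\Big|N_s-\frac N{2d}\Big|>\gamma\sqrt N.\tag{2}$$
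For $k=2$ this reads $|N_1-N_2|>2\gamma\sqrt{N_1+N_2}$. Cells with $N\le\gamma^2$ never split, so the tree is almost surely finite when $\gamma\ge1$.

Let $\omega_m\le1$ be the $L_1$ distance from $f$ to the piecewise polynomials with at most $m$ pieces, the pieces being arbitrary intervals. Put
$$\omega_m^*=\min\Big\{\sum_{i\ge0}\omega_{2^im},\ \ \omega_m\log\frac3{\omega_m}\Big\},\qquad \Lambda_n=(\log n)^{\frac{k+1}{k-1}}\log\log n.$$

**Theorem 2.** *There is a constant $\gamma_0=\gamma_0(k,r)$ such that, if $\gamma\ge\gamma_0$, then for every density $f$, every $n\ge16$ and every $m\ge1$,*
$$R_n(f)\le c\left(\omega_m^*+\sqrt{\frac{m\Lambda_n}n}+\int(f-n)_+\right),$$
*where $c$ depends only on $k$, $r$ and $\gamma$.*

**Corollary 3.** *For every density, $R_n(f)\to0$. If $f\le n$ and $\omega_m\le Am^{-\alpha}$ for all $m$, where $A\ge1$ and $\alpha>0$, then*
$$R_n(f)\le c(k,r,\gamma,\alpha)\,A^{1/(2\alpha+1)}(\Lambda_n/n)^{\alpha/(2\alpha+1)}.$$

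*Proof.* For the first claim, let $n\to\infty$ and then $m\to\infty$. For the second, use the series in $\omega_m^*$ with $m=\lceil(A^2n/\Lambda_n)^{1/(2\alpha+1)}\rceil$. ∎

**Remark 1.** The corollary covers all the shapes listed in [12].

- Let $f\le B$ be unimodal. Rounding $1+f$ down to a power of $(1+B)^{1/j}$ gives at most $2j+1$ pieces and an error of at most $2\log(1+B)/j$. For $n\ge B$ the risk is therefore $O((\Lambda_n\log(1+B)/n)^{1/3})$. The dependence on $B$ is that of the minimax rate (Birgé, 1987 [8]).
- Let $r\ge1$. Bounded concave or convex densities, including log-convex ones, have $\omega_m=O(m^{-2})$, by the classical approximation of planar convex sets by polygons. So do all log-concave densities (Diakonikolas, Kane and Stewart, 2016 [14]). Their risk is $O((\Lambda_n/n)^{2/5})$.

For $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$, let $\mathcal H_\alpha$ be the class of densities with $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le|x-y|^{\alpha-\ell}$. This class is uniformly bounded, and Taylor's formula gives $\omega_m\le m^{-\alpha}$ when $\alpha\le r+1$. For all these $\alpha$, the same estimate therefore satisfies
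$$\sup_{f\in\mathcal H_\alpha}R_n(f)=O\Big(\psi_n(\alpha)\sqrt{\log\log n}\Big),\qquad \psi_n(\alpha):=\left(\frac{(\log n)^{(k+1)/(k-1)}}n\right)^{\alpha/(2\alpha+1)}.$$
Only the iterated logarithm can be improved.

**Theorem 4.** *Fix $k\ge2$ and $r\ge0$, and consider the inequality*
$$\sup_{f\in\mathcal H_\alpha}R_n(f)\ge\frac{\psi_n(\alpha)}{(\log\log n)^5}.\tag{3}$$

*(i) For every $\alpha>0$ and every cellular estimate of complexity $k$, (3) holds for infinitely many $n$.*

*(ii) Let $0<\alpha_1<\alpha_2$. For every local estimate of complexity $k$ and all large $n$, (3) holds for some $\alpha\in[\alpha_1,\alpha_2]$.*

In (i), the rule may be designed for the given $\alpha$. In (ii), a range of $\alpha$ is needed, since a local rule that knows $\alpha$ can stop at the optimal depth.

**Remark 2.** The exponent is $1+2/d$, and it has the following informal explanation. A cell does not know which of about $\log n$ scales matters. A feature with signal-to-noise ratio $t$ therefore moves its counters by about $t/\sqrt{\log n}$ standard deviations. The displacement is a random vector in $\mathbb R^d$, so it is accidentally small with probability about $(\sqrt{\log n}/t)^d$. One such accident among $\log n$ ancestors loses the feature. This forces $t^2\ge(\log n)^{1+2/d}$.

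## 4. The estimate: random test functions

Let $h=(h_0,\dots,h_r)$ be an orthonormal basis of the functions that are polynomial on each half of $[0,1)$ and orthogonal to all polynomials (Alpert, 1993 [4]). For $r=0$, this is the Haar function. For every cell $C$, the functions $Q_{s,C}/\sqrt{\lambda(C)}$ and $h_{s,I}/\sqrt{\lambda(I)}$, where $I\subseteq C$ is a cell, form an orthonormal basis of $L_2(C)$. Put $\beta=\sup_x\sum_s|h_s(x)|$.

A cell with $N$ points sets $J=2+\lceil\log_2N\rceil$ and $t=A_0\sqrt{J\log J}$, where $A_0=A_0(r)$ is a large constant. For each cell $I\subseteq[0,1)$ of depth less than $J$, let $\xi_I$ and $\xi'_I$ be uniform on $[-1,1]^{r+1}$, all independent. The function
$$P_I=\sum_{I'\supsetneq I}\xi_{I'}\cdot h_{I'}$$
is a polynomial on $I$. Call $I$ *alive* if $\sup_{I'}|P_{I'}|\le t$ for every cell $I'\supseteq I$. Define
$$G=\frac1{2(t+\beta)}\sum_{I\text{ alive}}\xi_I\cdot h_I+\frac1{2\beta J}\sum_I\xi'_I\cdot h_I.\tag{4}$$
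The first sum is a random walk down the tree, frozen when it becomes large. This lets each of the $J$ scales have amplitude about $1/\sqrt{J\log J}$ while $G$ stays bounded. The second sum smooths out the effect of freezing.

**Lemma 5.** *The function $G$ is orthogonal to all polynomials, and $|G|\le1$. Let $u$ be integrable, and suppose that*
$$\sigma^2=\sum_{I:\ \mathrm{depth}(I)<J}\Big|\int h_Iu\Big|^2>0,$$
*where $|\cdot|$ is the Euclidean norm. Then the random variable $\int Gu$ has a density bounded by $c(r)\sqrt{J\log J}/\sigma$.*

*Proof.* See Appendix A2. ∎

Given access to the random numbers in (4), which play the role of a hash function, a point is coloured in $O(\log N)$ steps. The decision uses nothing about the data except the $k$ counts.

## 5. The infinite tree of all cells

### 5.1. Notation and setup

We let every cell cast a *vote*, to split or to stop, whether or not it is reached. A cell is a *node* of the random tree when all its strict ancestors vote to split.

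In Sections 5 and 6 and the corresponding appendices, $c$ denotes constants depending only on $k,r,\gamma$. Since $\int|f_n|\le c$, we may assume that $m\Lambda_n\le n$. Put
$$F=nf,\qquad H=\lceil2\log_2n\rceil,\qquad\rho=\sqrt{mn\Lambda_n}.$$
Then $mH\le c\rho$ and $\sqrt{mnH}\le c\rho$.

Let $\Pi_C$ be the orthogonal projection onto the polynomials on $C$. It extends to $L_1(C)$, with $\sup_C|\Pi_Cu|\le c\int_C|u|/\lambda(C)$. Define
$$\mu(C)=\int_CF,\qquad b(C)=\int_C|F-\Pi_CF|,\qquad\sigma(C)^2=\sum_{\substack{I\subseteq C\\ \lambda(I)\mu(C)>\lambda(C)}}\Big|\int h_IF\Big|^2 .$$
For every polynomial $q$, including $q=0$,
$$b(C)\le c\int_C|F-q|.\tag{5}$$
By equivalence of norms, there is an $\eta=\eta(r)\in(0,1/12]$ with the following property:

(P) A non-negative polynomial on an interval has at least a fraction $3\eta$ of its integral on every sub-interval of at least a quarter of the length.

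Choose an $m$-piece polynomial within $\omega_m+1/n$ of $f$, and truncate its values to $[0,n]$. The result $g$ is a piecewise polynomial with at most $(2r+1)m$ pieces. Let $m(C)$ be the number of its breakpoints in the interior of $C$, and let $e(C)=n\int_C|f-g|$. Then
$$e_0:=e([0,1))\le n\omega_m+1+n\int(f-n)_+.\tag{6}$$
Since $g\le n$,
$$\mu(C)\le e(C)+1\quad\text{if }C\text{ has depth at least }H.\tag{7}$$

The following classification of cells is deterministic.

- $\mathcal S$ is the set of cells of depth less than $H$ with $m(C)\ge1$. It is closed under taking ancestors, and $|\mathcal S|\le cmH$.
- A cell $C\notin\mathcal S$ is *terminal* if $\mu(C)\le\gamma^2$ or $e(C)>\eta\mu(C)$. The maximal terminal cells form the set $\mathcal Z$.
- A cell $C\notin\mathcal S$ is *regular* if it is not contained in a terminal cell. These cells form the set $\mathcal R$. A regular cell is *quiet* if $b(C)\le\sqrt{\mu(C)}$, and *loud* otherwise.

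The parent of a cell in $\mathcal R\cup\mathcal Z$ lies in $\mathcal S\cup\mathcal R$, and all cells between two nested regular cells are regular. We take
$$c_1=\sum_{j\ge0}(1-\eta)^{j/2},\qquad\gamma_0=8c_1+4\log(64d+16).$$

### 5.2. Preliminary lemmas

The first two lemmas show that a cell whose bias can be reduced rarely stops.

**Lemma 6.** *For $C\in\mathcal S$,*
$$b(C)\le c\Big(e(C)+m(C)+\sqrt{m(C)}\,\sigma(C)\Big).$$

*Proof.* See Appendix A3. ∎

**Lemma 7.** *Let $w=\log n\log\log n$. If $\sigma(C)>0$, then*
$$\mathbf P\{C\text{ votes to stop},\ N(C)\ge\mu(C)/2\}\le c\left(\frac{\sqrt{w\mu(C)}}{\sigma(C)}\right)^d.$$

*Proof.* Write $\mu=\mu(C)$ and $\sigma=\sigma(C)$, and condition on $N(C)=N\ge\mu/2$. Given the test functions, $N_s$ is binomial with mean $N/(2d)+Z_s$, where
$$Z_s=\frac N{2d\mu}\int G_{s,C}F.$$
Since $2^J>\mu$, every cell in the definition of $\sigma$ has depth less than $J$ relative to $C$. By Lemma 5, the independent variables $Z_1,\dots,Z_d$ have densities bounded by $c\mu\sqrt w/(N\sigma)$.

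Apply Hoeffding's inequality to the colour with the largest $|Z_s|$. The conditional probability of stopping is at most
$$\exp\big(-2(\|Z\|_\infty-\gamma\sqrt N)_+^2/N\big).$$
The integral of this function of $Z$ over $\mathbb R^d$ is at most $cN^{d/2}$. The probability of stopping given $N$ is thus at most $c\,(\mu\sqrt w/(\sqrt N\sigma))^d$, and we use $N\ge\mu/2$. ∎

The next three lemmas show that the tree does not grow too far.

**Lemma 8.** *If $C'$ is a child of a regular cell $C$, then $\mu(C')\le(1-\eta)\mu(C)$.*

*Proof.* By (7), every cell of depth at least $H$ is terminal. So $C$ has depth less than $H$, and $C\notin\mathcal S$ implies that $g$ is a non-negative polynomial on $C$. By (P),
$$\mu(C')\le(1-3\eta)\big(\mu(C)+e(C)\big)+e(C)\le(1-\eta)\mu(C).\qquad∎$$

**Lemma 9.** *Let $C_1\supset\dots\supset C_\ell$ be quiet cells, each a child of the preceding one. The probability that they all vote to split is at most $8^{-\ell}$.*

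*Proof.* See Appendix A4. ∎

Lemma 9 plays the role of the subcritical Galton–Watson comparison in [12]. Here the votes along a path are dependent.

**Lemma 10.** $\displaystyle\sum_{C\text{ loud}}\sqrt{\mu(C)}\le c\big(\sqrt{mn}+n\omega_m^*\big).$

*Proof.* Let $\Sigma(a)$ be the part of the sum with $a/2<\sqrt{\mu(C)}\le a$. It vanishes for $a\le1$. By Lemma 8, each point belongs to at most $c$ of the cells involved. Their masses therefore add up to at most $cn$, which gives $\Sigma(a)\le cn/a$.

Now let $g'$ be any piecewise polynomial with $m'$ pieces. At most $cm'$ of the cells involved contain a breakpoint of $g'$. By (5), each of the others satisfies $\sqrt{\mu(C)}<b(C)\le cn\int_C|f-g'|$. Hence
$$\Sigma(a)\le c\min\{n/a,\ am'+n\omega_{m'}\}\qquad\text{for all }m'\ge1.$$
Take $a_i=2^{-i}\sqrt{n/m}$ for $i\in\mathbb Z$. The terms with $i<0$ contribute at most $c\sqrt{mn}$. For the terms with $i\ge0$, the choice $m'=2^{\lfloor i/2\rfloor}m$ gives a total of at most $c(\sqrt{mn}+n\sum_{j\ge0}\omega_{2^jm})$. The choice $m'=m$ gives at most
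$$c\sqrt{mn}+cn\sum_{i:\,a_i>1}\min(1/a_i,\omega_m)\le c\sqrt{mn}+cn\,\omega_m\log(3/\omega_m).\qquad∎$$

## 6. Proof of Theorem 2

For any cell $C$, let $f_{n,C}$ denote the right-hand side of (1), and put $\zeta(C)=\int_C|nf_{n,C}-\Pi_CF|$. Then
$$\zeta(C)^2\le\sum_{s=0}^r\Big(\sum_{i=1}^n\big(Q_{s,C}(X_i)-\mathbf EQ_{s,C}(X_i)\big)\Big)^2,$$
so that
$$\mathbf E\,\zeta(C)^2\le c\mu(C),\qquad\zeta(C)\le c\big(N(C)+\mu(C)\big).\tag{8}$$
With $\mathcal L$ the set of leaves,
$$nR_n(f)\le\underbrace{\mathbf E\sum_{C\in\mathcal L}b(C)}_{\text{(I)}}+\underbrace{\mathbf E\sum_{C\in\mathcal L}\zeta(C)}_{\text{(II)}}.$$

### 6.1. Bounding (I)

**Proposition 11.** $\text{(I)}\le c(e_0+\rho)$.

*Proof.* A cell outside $\mathcal S$ has either $m(C)=0$, or $m(C)\ge1$ and depth at least $H$. In both cases, (5) and (7) give $b(C)\le c(e(C)+m(C))$.

By (5) and Chernoff's bound, the cells $C\in\mathcal S$ with $N(C)<\mu(C)/2$ contribute at most
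$$\sum_{C\in\mathcal S}c\mu(C)\exp(-\mu(C)/8)\le c|\mathcal S|\le c\rho.$$
Let $\mathcal L'$ be the set of the remaining leaves in $\mathcal S$. Since leaves are disjoint, Lemma 6 gives
$$\text{(I)}\le c(e_0+\rho)+c\,\mathbf E\sum_{C\in\mathcal L'}\sqrt{m(C)}\,\sigma(C).$$
For any family of disjoint cells, the Cauchy–Schwarz inequality gives
$$\sum_C\sqrt{\Lambda_nm(C)\mu(C)}\le c\rho.\tag{9}$$
This takes care of the leaves with $\sigma(C)^2\le\Lambda_n\mu(C)$.

Suppose that $\sigma(C)^2>\Lambda_n\mu(C)$. Since $d\ge1$ and $\Lambda_n=w(\log n)^{2/d}$, Lemma 7 gives
$$\sigma(C)\,\mathbf P\{C\in\mathcal L'\}\le c\sqrt{\Lambda_n\mu(C)}\Big(\frac w{\Lambda_n}\Big)^{d/2}=\frac{c\sqrt{\Lambda_n\mu(C)}}{\log n}.$$
Applying (9) to each of the $H$ levels of $\mathcal S$ bounds the contribution of these cells by $cH\rho/\log n\le c\rho$. ∎

### 6.2. Bounding (II)

**Proposition 12.** $\text{(II)}\le c(e_0+\rho+n\omega_m^*)$.

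*Proof.* At most $cm$ leaves belong to $\mathcal S$. By the Cauchy–Schwarz inequality and (8), they contribute at most
$$c\Big(m\sum_{C\in\mathcal S}\mu(C)\Big)^{1/2}\le c\sqrt{mnH}\le c\rho.$$

Every other leaf is regular or is contained in some $D\in\mathcal Z$. By (8), the leaves contained in $D$ contribute at most $c(N(D)+\mu(D))\mathbf 1_{[D\text{ is a node}]}$. If $e(D)>\eta\mu(D)$, the expectation of this is at most $ce(D)$. Otherwise $\mu(D)\le\gamma^2$, and so $\mathbf E(N(D)+\mu(D))^2\le c\mu(D)$. Another use of the Cauchy–Schwarz inequality gives
$$\text{(II)}\le c(e_0+\rho)+c\sum_{D\in\mathcal R\cup\mathcal Z}\sqrt{\mu(D)\,\mathbf P\{D\text{ is a node}\}}.\tag{10}$$

From $D\in\mathcal R\cup\mathcal Z$, move to the parent for as long as the parent is quiet. Suppose that this ends at $D^*$ after $\ell\ge0$ steps. By Lemma 9, $D$ is a node with probability at most $8^{-\ell}$. For fixed $D^*$ and $\ell$, there are at most $2^\ell$ such cells $D$, and their total mass is at most $\mu(D^*)$. They contribute at most $2^{-\ell}\sqrt{\mu(D^*)}$ to the sum in (10). That sum is therefore at most $2\sum_{D^*}\sqrt{\mu(D^*)}$.

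There are two kinds of $D^*$. Those that are the root or have their parent in $\mathcal S$ are disjoint, and there are at most $|\mathcal S|+1$ of them. They contribute at most $c\sqrt{mnH}\le c\rho$. All others are children of loud cells, and Lemma 10 applies. ∎

Theorem 2 follows from Propositions 11 and 12, inequality (6), and $\omega_m\le\omega_m^*$.

## 7. Proof of Theorem 4

We show that a good rule must often stop on uniform data. We then find a scale at which random bumps look uniform to the counters often enough to be lost.

The notation of this section is independent of Sections 4–6, except that $d=k-1$. Constants may depend on $k$, $r$ and the range of $\alpha$. In case (i) we put $\alpha_1=\alpha_2=\alpha$.

### 7.1. Notation and setup

Fix a non-zero smooth function $\phi$ supported in $(0,1/2)$, with $\int\phi=0$, whose derivatives of orders $0,\dots,\lceil\alpha_2\rceil$ are bounded by $1/2$. For $\alpha\le\alpha_2$ and $|\xi_I|\le1$, the density
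$$f_\xi=1+2^{-j\alpha}\sum_{I\text{ of depth }j}\xi_I\phi_I\tag{11}$$
belongs to $\mathcal H_\alpha$. Indeed, for $\ell=\lceil\alpha\rceil-1$,
$$|f_\xi^{(\ell)}(x)-f_\xi^{(\ell)}(y)|\le2^{j(\ell-\alpha)}\min(1,2^j|x-y|)\le|x-y|^{\alpha-\ell}.$$

Two lemmas describe what $k$ counters can see. Colours with $p_s=0$ are omitted from all sums.

**Lemma 13.** *For a colouring $K$, put $p_s=\int K_s$ and*
$$W_i(K)=2^i\sum_s\frac1{p_s}\sum_{I\text{ of depth }i}\Big(\int K_s\phi_I\Big)^2.$$
*Then $\sum_{i\ge0}W_i(K)\le ck$.*

**Lemma 14.** *Let $p$ be a probability vector in $\mathbb R^k$. Let $\Delta=U-U'$, where $U,U'$ are i.i.d. bounded random vectors whose coordinates sum to zero, and assume that $|\Delta_s|\le p_s$ for all $s$. Put $\chi^2=N\sum_s\Delta_s^2/p_s$. Suppose that a rule stops with probability $S$ on multinomial $(N,p)$ counts. Then, for every $\tau>0$, its probability of stopping on multinomial $(N,p+\Delta)$ counts, averaged over $\Delta$, is at least*
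$$c_k\,\big(1+\mathbf E\chi^2/\tau\big)^{-d/2}(S-\tau)_+,$$
*where $c_k>0$ depends only on $k$.*

*Proofs.* See Appendix A5. ∎

For sample size $n$, call $\lfloor\log_2(n\lambda(C))\rfloor$ the *height* of $C$. For a large integer $V$ and a small fixed $\delta>0$, put
$$J=\lfloor\delta V\rfloor,\qquad L=\lceil4\log_2V\rceil,\qquad T=V^{1+2/d}L^{-5}.$$

Assume that the theorem is false. We claim that, for arbitrarily large $V$, each integer $v\in[V,V+2J]$ can be given a sample size $n_v$ and an exponent $\alpha_v\in[\alpha_1,\alpha_2]$ at which (3) fails, with the following properties. Here $j_v$ is the depth of the cells of height $v$ for sample size $n_v$, and $\epsilon_v=2^{-j_v\alpha_v}$.

(a) $\log n_v\asymp V$, and cells of height at most $V+2J$ have length at most $2^{-J}$.

(b) $2^v\epsilon_v^2\asymp T$.

(c) For each $u\le V+2J$, the value of $n_v\lambda(C)$ and the law of the rule at a uniformly chosen cell $C$ of height $u$ do not depend on $v$.

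In case (i), inequality (3) fails for all large $n$. Take $\alpha_v=\alpha$, $j_v=\lfloor(v-\log_2T)/(2\alpha)\rfloor$ and $n_v=2^{v+j_v}$. Property (c) holds because the estimate is cellular.

In case (ii), there are arbitrarily large $n$ at which (3) fails for all $\alpha\in[\alpha_1,\alpha_2]$. Take $n_v=n$ and $V=\lfloor\frac{2\alpha_0}{2\alpha_0+1}\log_2n\rfloor$, where $\alpha_0=(\alpha_1+\alpha_2)/2$. Then $j_v=\lfloor\log_2n\rfloor-v$. Set $\alpha_v=(v-\log_2T)/(2j_v)$, which lies in $[\alpha_1,\alpha_2]$ when $\delta$ is small. Property (c) is trivial.

In both cases (b) holds by construction, and (a) holds when $\delta$ is small. All asymptotics below are for $V\to\infty$, uniformly in $v$.

Since $n_v\asymp2^{v+j_v}$, property (b) gives
$$\epsilon_v\asymp(T/n_v)^{\alpha_v/(2\alpha_v+1)}\ge cL^{-5/2}\psi_{n_v}(\alpha_v).$$
As $\log\log n_v\asymp L$, the failure of (3) implies
$$\sup_{f\in\mathcal H_{\alpha_v}}R_{n_v}(f)=o(\epsilon_v/L^2).\tag{12}$$

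We will use three facts.

- If $D$ is a node, then $\int_Df_n=N(D)/n$.
- If a cell $I$ in (11) is contained in a leaf, then $\int_I|f_n-f_\xi|\ge c_0\,2^{-j\alpha}|\xi_I|\lambda(I)$. Here $c_0>0$ is the $L_1$ distance from $\phi$ to the polynomials.
- The binomial $(n,p)$ and Poisson $(np)$ laws are within total variation distance $p$ (Barbour and Hall, 1984 [6]). So the data in a cell of probability $p$ may be replaced by a Poisson process of intensity $nf$ at a cost of $p$. For this purpose, local rules are extended arbitrarily to $N>n$.

### 7.2. The rule often stops on uniform data

Let $s(C)$ be the probability that $C$ votes to stop when it holds a Poisson $(n_v\lambda(C))$ number of uniform points. Let $s_u$ be the average of $s(C)$ over the cells of height $u$. By (c), it does not depend on $v$. We claim that, for large $V$,
$$\sum_{u=v-L}^{v-1}s_u>\frac14\qquad\text{for all }v\in[V,V+2J].\tag{13}$$

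Suppose that this fails at $v$. Use $n=n_v$ and the density (11) with $j=j_v$, $\alpha=\alpha_v$ and all $\xi_I=1$. By (12) and the second fact, a uniformly chosen cell $I$ of height $v$ is an internal node with probability $1-o(1)$.

Choose $D$ uniformly among the cells of height $v-L-1$ in the right half of $I$. The density equals one on that half. At each height below $v$, half of all cells lie in such right halves. The probability that an ancestor of $D$ of height in $[v-L,v-1]$ votes to stop is therefore at most $2\cdot\frac14+L2^{-J}$. So $D$ is a node with probability at least $1/2-o(1)$.

By the central limit theorem, $|N(D)-n\lambda(D)|\ge\sqrt{n\lambda(D)}/10$ with probability at least $0.9$ for large $V$. Both events hold with probability at least $1/3$. Summing over the $1/(2\lambda(D))$ possible cells $D$, the first fact shows that the risk is at least
$$\frac1{60\sqrt{n\lambda(D)}}\ge\frac{2^{(L-v)/2}}{60}\ge c\,\epsilon_v,$$
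because $2^L\ge V^4\ge T$. This contradicts (12), and proves (13).

Put $M=\lfloor J/(2L)\rfloor$ and apply (13) at $v=V+J+(2i-1)L$ for $1\le i\le M$. We obtain heights $u_1<\dots<u_M$ in $[V+J,V+2J]$ with
$$u_{i+1}-u_i\ge L,\qquad s_{u_i}\ge\frac1{4L}.\tag{14}$$

### 7.3. A scale that is poorly seen

Let $C_i(x)$ be the cell of height $u_i$ containing $x$. Write $\mathrm{Av}$ for the average over $C=C_i(x)$, with $i$ uniform on $\{1,\dots,M\}$ and $x$ uniform on $[0,1)$.

For such a cell, let $N$ be its Poisson count and $K$ its colouring. For $V\le v<V+J$, put
$$\widetilde W_v(C)=N2^{-u_i}\,W_{u_i-v}(K).$$
Since $\mathbf EN\le2^{u_i+1}$, Lemma 13 and (c) give $\sum_v\mathrm{Av}\,\mathbf E\widetilde W_v\le c_2$ for a constant $c_2$. Fix $v\in[V,V+J)$ with $\mathrm{Av}\,\mathbf E\widetilde W_v\le c_2/J$.

From now on, let $n=n_v$ and $\epsilon=\epsilon_v$, and take (11) with $j=j_v$ and $\alpha=\alpha_v$. Let the $\xi_I$ be independent, each the difference of two independent uniform $[0,1]$ variables. Given $\xi$, let the data be a Poisson process of intensity $nf_\xi$. Let $\pi(C)$ be the probability that $C$ votes to stop in this model.

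Let $C$ have height $u_i$. The bumps have integral zero, so $(N,K)$ is independent of $\xi$ and has the same law as under the uniform density. Given $(N,K,\xi)$, the counts are multinomial $(N,p+\Delta)$, where
$$p_s=\int K_s,\qquad\Delta_s=\frac\epsilon{\lambda(C)}\sum_{I\subset C}\xi_I\int K_{s,C}\,\phi_I,$$
and the sum is over cells of height $v$. Given $(N,K)$, the hypotheses of Lemma 14 hold. By (b),
$$\mathbf E\{\chi^2\mid N,K\}\le N\epsilon^2\,2^{v-u_i}W_{u_i-v}(K)\le cT\,\widetilde W_v(C).$$

Apply Lemma 14 with $\tau=1/(16L)$ on the event $\widetilde W_v(C)\le16c_2L/J$. This gives $\pi(C)\ge\pi_0z(C)$, where
$$\pi_0=c\Big(1+\frac{L^2T}J\Big)^{-d/2}\asymp\frac{L^{3d/2}}V$$
and
$$z(C)=\Big(s(C)-\frac1{16L}-\mathbf P\Big\{\widetilde W_v(C)>\frac{16c_2L}J\Big\}\Big)_+\in[0,1].$$
By (14) and Markov's inequality, $\mathrm{Av}\,z\ge1/(8L)$. Moreover, $M\pi_0\asymp L^{3d/2-1}\to\infty$.

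Put $\bar z(x)=M^{-1}\sum_iz(C_i(x))$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, we obtain for large $V$
$$\int_0^1\prod_{i=1}^M\big(1-\pi(C_i(x))\big)\,dx\le\int_0^1\exp(-\bar z(x))\,dx\le1-\frac1{16L}.\tag{15}$$

### 7.4. The stops accumulate

The votes along a path are dependent, but the gaps in (14) control this dependence.

For $C$ of height $u_i$, let $Y(C)$ be the proportion of points $x\in C$ for which $C_1(x),\dots,C_i(x)$ all vote to split. For $i\ge2$,
$$Y(C)=\mathbf 1_{[C\text{ votes to split}]}\,\overline Y,$$
where $\overline Y$ is the average of $Y(C')$ over the cells $C'\subset C$ of height $u_{i-1}$. There are at least $2^L$ such cells. The variables $Y(C')\in[0,1]$ are independent, since each depends only on the coefficients, the points and the randomization inside $C'$. Hence
$$\mathbf EY(C)\le(1-\pi(C))\,\mathbf E\overline Y+\mathbf E|\overline Y-\mathbf E\overline Y|\le(1-\pi(C))\,\mathbf E\overline Y+2^{-L/2}.$$
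By induction on $i$,
$$\mathbf EY(C)\le\frac1{\lambda(C)}\int_C\prod_{i'\le i}\big(1-\pi(C_{i'}(x))\big)\,dx+i\,2^{-L/2}.$$

Call $x$ *lost* if one of $C_1(x),\dots,C_M(x)$ votes to stop. By (15), a uniform point $x$ is lost with probability at least $1/(16L)-M2^{-L/2}$. This event involves only the data in $C_M(x)$. With exactly $n$ data points, its probability is therefore
$$q\ge\frac1{16L}-M2^{-L/2}-2^{-J}\ge\frac1{20L}.$$

If $x$ is lost, then the cell $I(x)$ of height $v$ containing $x$ lies in a leaf. Also, $\mathbf P\{|\xi_{I(x)}|\le q/4\}\le q/2$. The second fact now gives
$$\mathbf E\,R_n(f_\xi)\ge c_0\,\epsilon\;\mathbf E\big\{|\xi_{I(x)}|\mathbf 1_{[x\text{ lost}]}\big\}\ge\frac{c_0\,\epsilon\,q^2}8\ge\frac{c\,\epsilon}{L^2}.$$
This contradicts (12), and proves Theorem 4. ∎

## 8. Conclusion

With a random colouring, two counters per cell are enough to adapt to an arbitrary density without pruning. Each further counter lowers the logarithmic cost by an amount that is now known. The exact power of $\log\log n$ remains open. Our lower bound concerns smoothness classes, and special shapes can be cheaper: the rule of [12] loses no logarithm on monotone densities.

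For $r=0$, Theorem 2 also applies on $[0,1)^D$ when the coordinates are halved in cyclic order, because interleaving binary digits identifies that tree with ours. Lipschitz densities then have $\omega_m=O(m^{-1/D})$, and hence risk $O((\Lambda_n/n)^{1/(D+2)})$. It would be interesting to know how many counters a cell needs in order to choose the direction of its cut as well.

## 9. Appendix A1: proof of Theorem 1

Let $f^*$ be a smooth density that starts below one, increases to a maximum, decreases to one at $1/(2k)$, and equals one afterwards. It gives mass $1/k$ to each of the $k$ equal sub-intervals of $[0,1)$, and it is not a polynomial.

Let $s_N$ be the probability that a cell with $N$ uniform points stops. Under $f^*$, the root stops with probability $s_n$, and $f_n$ is then a polynomial. Hence $R_n(f^*)\ge cs_n$ for some $c>0$. We assume that $\sum_ns_n/n<\infty$ and derive a contradiction.

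Let $s(\mu)$ be the mean of $s_N$ when $N$ is Poisson $(\mu)$. Then
$$\int_1^2\sum_{u\ge0}s(\theta2^u)\,\frac{d\theta}\theta=\int_1^\infty s(\mu)\,\frac{d\mu}\mu\le1+\sum_{N\ge1}\frac{s_N}N<\infty.$$
So there are arbitrarily large $\mu_0$ with $\sum_{u\ge1}s(2^u\mu_0)\le1/2$. Fix one for which a Poisson $(\mu_0)$ variable differs from its mean by at least $\sqrt{\mu_0}/10$ with probability at least $0.9$.

Take a uniform sample whose size $\mathcal N$ is Poisson with mean $\mu=2^u\mu_0$. Each cell $D$ of depth $u$ is a node with probability at least $1/2$, and in that case $\int_D\mathcal Nf_{\mathcal N}=N(D)$. Therefore
$$\mathbf E\int|\mathcal Nf_{\mathcal N}-\mu|\ge2^u\cdot0.4\cdot\frac{\sqrt{\mu_0}}{10}=\frac{0.04\,\mu}{\sqrt{\mu_0}}.$$
The left-hand side is at most $\mathbf E\{\mathcal NR_{\mathcal N}(1)\}+\sqrt\mu$. This is $o(\mu)$ as $u\to\infty$, by consistency for the uniform density. ∎

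## 10. Appendix A2: proof of Lemma 5

Every $h_{s,I}$ is orthogonal to the polynomials, and hence so is $G$. If $I$ is the smallest alive cell containing $x$, the first sum in (4) equals $P_I(x)+\xi_I\cdot h_I(x)$. It is thus bounded by $t+\beta$. The second sum is bounded by $\beta J$. So $|G|\le1$.

For fixed $x$, the value $P_I(x)$ is a sum of at most $J$ independent centred variables bounded by $\beta$. The supremum of a polynomial on $I$ is at most $c(r)$ times its largest absolute value at $r+1$ equally spaced points. By Hoeffding's inequality, $\mathbf P\{\sup_I|P_I|>t\}\le J^{-4}$ if $A_0$ is large enough. Each cell therefore fails to be alive with probability at most $J^{-3}$.

Assume that $\sigma=1$, put $\nu_I=\int h_Iu$, and define
$$S=\sum_I\xi_I\cdot\nu_I,\qquad S'=\sum_I\xi'_I\cdot\nu_I,\qquad R=\sum_{I\text{ not alive}}\xi_I\cdot\nu_I.$$
Then
$$2(t+\beta)\int Gu=S-R+\delta S',\qquad\text{where }\delta=\frac{t+\beta}{\beta J}\ge\frac1J.$$

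Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986 [5]). Hence $S$ and $S'$ have densities bounded by one. These densities are symmetric and log-concave.

Whether $I$ is alive depends only on the variables of its strict ancestors. The terms of $R$ are therefore orthogonal, and $\mathbf ER^2\le J^{-3}$. For every real $y$,
$$\mathbf P\{S-R\in[y,y+\delta]\}\le3\delta+\mathbf P\{|R|>\delta\}\le3\delta+J^{-3}\delta^{-2}\le4\delta.$$

The variable $\delta S'$ is independent of $S-R$. Its density $\varphi$ is symmetric, unimodal and bounded by $1/\delta$. The density of $S-R+\delta S'$ at $y$ is thus
$$\mathbf E\varphi(y-S+R)\le4\delta\sum_{i\in\mathbb Z}\ \sup_{[i\delta,(i+1)\delta]}\varphi\le4\delta\Big(2\varphi(0)+\frac1\delta\Big)\le12.$$
So $\int Gu$ has a density bounded by $24(t+\beta)$. ∎

## 11. Appendix A3: proof of Lemma 6

We may assume that $\mu=\mu(C)>0$. Let $q=\Pi_CF$. Then $|q|\le c\mu/\lambda(C)$. Since $\int_C(q-F)=0$, we have $b(C)=2\int_C(q-F)_+$.

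Cut $C$ at the breakpoints of $g$ and at the sign changes of $q-ng$. This produces at most $c\,m(C)$ intervals $P$, of three kinds.

- If $q\le ng$ on $P$, then $\int_P(q-F)_+\le e(P)$.
- If $\lambda(P)<4\lambda(C)/\mu$, then $\int_P(q-F)_+\le\int_P|q|\le c$, because $F\ge0$.
- Let $P_1,\dots,P_M$ be the remaining intervals. Up to endpoints, each $P_i$ contains a cell $D_i$ with $\lambda(D_i)\ge\lambda(P_i)/4\ge\lambda(C)/\mu$.

For the third kind, (P) gives
$$\int_{P_i}(q-F)_+\le e(P_i)+\frac1{3\eta}\int_{D_i}(q-ng)\le c\,e(P_i)+\frac1{3\eta}\int_{D_i}(q-F).$$
With $E=\bigcup_iD_i$, we obtain
$$b(C)\le c\Big(e(C)+m(C)+\Big|\int_E(F-q)\Big|\Big).$$

Let $\mathcal T$ be the set of cells $I\subseteq C$ that strictly contain some $D_i$. On every other sub-cell of $C$, the function $\mathbf 1_E$ is constant. Its orthogonal expansion is therefore finite, and
$$\int_E(F-q)=\int_C(\mathbf 1_E-\Pi_C\mathbf 1_E)F=\sum_{I\in\mathcal T}\frac1{\lambda(I)}\Big(\int_Eh_I\Big)\cdot\Big(\int h_IF\Big).$$

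Put $\theta_I=\lambda(E\cap I)/\lambda(I)\le1$. Then $|\int_Eh_I|\le\beta\theta_I\lambda(I)$, and
$$\sum_{I\in\mathcal T}\theta_I^2\le\sum_{I\in\mathcal T}\theta_I=\sum_{i=1}^M\ \sum_{D_i\subsetneq I\subseteq C}\frac{\lambda(D_i)}{\lambda(I)}\le M.$$
Every $I\in\mathcal T$ has $\lambda(I)>\lambda(C)/\mu$, so it appears in $\sigma(C)$. The Cauchy–Schwarz inequality gives $|\int_E(F-q)|\le\beta\sqrt M\,\sigma(C)$. Finally, $M\le c\,m(C)$. ∎

## 12. Appendix A4: proof of Lemma 9

Write $\mu_i=\mu(C_i)$. Then $\mu_i>\gamma^2$, and $\mu_{i+1}\le(1-\eta)\mu_i$ by Lemma 8.

Let each $C_i$ draw in advance its test functions for every possible value of $J$, and condition on all of them. Attach to each data point an independent uniform variable for each $i$, which determines its colour in $C_i$ for every $J$. The marked points are i.i.d. For one marked point $X$ and $s\le d$, put
$$Y_{i,J,s}=\mathbf 1_{[X\in C_i]}\Big(\mathbf 1_{[X\text{ has colour }s\text{ for }(i,J)]}-\frac1{2d}\Big).$$
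The test functions are bounded by one and orthogonal to the polynomials, and $C_i$ is quiet. Hence
$$n\,|\mathbf EY_{i,J,s}|\le\frac{b(C_i)}{2d}\le\frac{\sqrt{\mu_i}}2.$$

When $\mu_i/4\le N(C_i)\le2\mu_i$, the parameter $J$ takes one of at most four values. Let $\mathcal Y_i$ consist of the variables $\pm\mathbf 1_{[X\in C_i]}$ and of the $\pm Y_{i,J,s}$ for those values of $J$. Thus $|\mathcal Y_i|\le8d+2$.

Suppose that $C_i$ votes to split. If $N(C_i)\notin[\mu_i/4,2\mu_i]$, then $|N(C_i)-\mu_i|\ge3\mu_i/4\ge\gamma\sqrt{\mu_i}/4$. Otherwise, by (2), the sample sum of some $\pm Y_{i,J,s}\in\mathcal Y_i$ exceeds $\gamma\sqrt{\mu_i}/2$. In both cases, the sample sum of some $Y_i\in\mathcal Y_i$ exceeds its mean by at least $\gamma\sqrt{\mu_i}/4$.

Fix a choice of $Y_i\in\mathcal Y_i$ for each $i$, and put $Z=\sum_iY_i/\sqrt{\mu_i}$. Since $|Y_i|\le\mathbf 1_{[X\in C_i]}$,
$$|Z|\le\frac{c_1}\gamma\le1,\qquad n\,\mathbf EZ^2\le\sum_{i,j}\frac{\mu_{\max(i,j)}}{\sqrt{\mu_i\mu_j}}\le2c_1\ell.$$
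From $\exp(z)\le1+z+z^2$ on $[-1,1]$, we get $\mathbf E\exp(Z-\mathbf EZ)\le\exp(\mathbf EZ^2)$. The sample sum of $Z$ therefore exceeds its mean by $\gamma\ell/4$ with probability at most $\exp(2c_1\ell-\gamma\ell/4)$.

By a union bound over the choices, the probability that all $\ell$ cells vote to split is at most
$$\big((8d+2)\exp(2c_1-\gamma/4)\big)^\ell\le8^{-\ell}.\qquad∎$$

## 13. Appendix A5: proofs of Lemmas 13 and 14

*Proof of Lemma 13.* Let $I'\subseteq I$ have relative depth $i$. Since $\int\phi_{I'}=0$ and $\phi_I$ varies by at most $2^{-i}$ on $I'$,
$$\frac{|\int\phi_I\phi_{I'}|}{\sqrt{\lambda(I)\lambda(I')}}\le2^{-3i/2}.$$
A cell has $2^i$ descendants and at most one ancestor at distance $i$. The Gram matrix of the functions $\phi_I/\sqrt{\lambda(I)}$ thus has bounded absolute row sums, and hence bounded operator norm. It follows that
$$\sum_I\frac1{\lambda(I)}\Big(\int K_s\phi_I\Big)^2\le c\int K_s^2\le c\,p_s.$$
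Divide by $p_s$ and sum over $s$. ∎

*Proof of Lemma 14.* The case $N=0$ is trivial. Otherwise, use the norm $\|y\|^2=N\sum_sy_s^2/p_s$ on the vectors whose coordinates sum to zero. This space has dimension at most $d$.

Since $\mathbf E\|U-\mathbf EU\|^2=\mathbf E\chi^2/2$, the vector $U$ lies within $\sqrt{\mathbf E\chi^2}$ of its mean with probability at least $1/2$. Partition that ball into $M'\le c(1+\mathbf E\chi^2/\tau)^{d/2}$ sets of diameter at most $\sqrt\tau$. By the Cauchy–Schwarz inequality, $U$ and $U'$ fall in the same set with probability at least $1/(4M')$. Thus
$$\mathbf P\{\chi^2\le\tau\}\ge\frac1{4M'}.\tag{16}$$

Now fix $\Delta$ and put $\theta_s=\Delta_s/p_s\in[-1,1]$. At a count vector $y$, the likelihood ratios of $p+\Delta$ and $p-\Delta$ with respect to $p$ have average
$$\frac12\prod_s(1+\theta_s)^{y_s}+\frac12\prod_s(1-\theta_s)^{y_s}\ge\prod_s(1-\theta_s^2)^{y_s/2}\ge1-\sum_sy_s\theta_s^2.$$
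Multiply by the probability of stopping at $y$, and take the expectation under $p$. The stopping probabilities under $p+\Delta$ and $p-\Delta$ then have average at least $(S-\chi^2)_+$. Since $\Delta$ and $-\Delta$ have the same law, the lemma follows from (16). ∎
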